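\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}

\title{Which Demand Models Have Finite Rank?\\ Exact Fleet and Forecast Summaries beyond Quadratic Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the price response of a flexible load can be described exactly by finitely many statistics. The load has a scalar state and convex state and action costs, with continuous positive second derivatives near an interior optimum. One number, which we call the rank, counts both the statistics needed to aggregate a fleet of identical loads and the statistics of the next price that a load needs. We classify all cost pairs of finite rank on an arbitrary open rectangle of states and prices. If neither cost is quadratic, the rank is one, two, or infinite, and it is finite for exactly four pairs up to units: cubic, exponential, entropic, and three-halves power. For time-invariant analytic costs and independent prices, only quadratic and entropic models have finite rank in the last three stages under every forecast. These have rank one throughout. We also give a model with two even superquadratic costs whose decisions, over any horizon, are the same for all price distributions on a fixed interval with a fixed mean. This disproves a corollary of Chen and Xu.
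\end{abstract}

\section{Introduction}
Demand response programs compress two kinds of distribution. A forecaster replaces the distribution of a future price by a few numbers, such as its mean, variance, and skewness. An aggregator replaces the distribution of temperatures or charge levels in a fleet by a few numbers, often just the average. With quadratic costs neither step loses anything, because the optimal action is affine in the state and in the price.

Real loads are rarely quadratic. Chen and Xu~\cite{CX} studied a risk-neutral load with a state cost and an action cost, and showed that a superquadratic state cost can make it prepare for a skewed price event. They also state that the mean price ceases to be sufficient when either cost, or both, is superquadratic, apart from one symmetric case. This leaves open what replaces the mean. It might be three moments, some other finite list, or the entire distribution. The same alternatives arise for a fleet of such loads. We therefore ask: \emph{for which pairs of state and action costs do finitely many statistics suffice, and which statistics are they?}

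When one cost is quadratic, the price acts as a shift of the state, and the question reduces to a classical functional equation. The substantial case is that of two non-quadratic costs. No such reduction is available there, and the two nonlinearities can cancel.

\subsection{Summary of contributions and implications}
Our results concern a scalar state and interior optima at which both costs have positive curvature (Definition~\ref{def:stage}). We show that the fleet and forecast questions are governed by the same rank, and then prove the following.
\begin{itemize}
\item \textbf{A complete classification.} Theorem~\ref{thm:main} lists all cost pairs of finite rank. It assumes no bound on the rank and no form for the statistics, and the ranges of states and prices may be arbitrarily short. With two non-quadratic costs there are exactly four pairs up to units, each of rank at most two.
\item \textbf{The models that survive dynamic programming.} For time-invariant analytic costs, if the last three stages have finite rank under every forecast, then the model is quadratic or entropic (Theorem~\ref{thm:dynamic}). The average state then describes a fleet exactly at every stage.
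\item \textbf{Superquadratic demand that ignores risk.} Proposition~\ref{prop:example} gives a counterexample to \cite[Corollary 1]{CX} in the case of two superquadratic costs. It works over any horizon, for prices in $[2,5]$ with mean $3$.
\end{itemize}
These results have two practical consequences.
\begin{itemize}
\item \textbf{For aggregators:} the entropic model represents a charging limit and a deadline, and still aggregates exactly.
\item \textbf{For forecasters:} in the log-barrier model simulated in~\cite{CX}, no finite list of moments determines the marginal value of the state exactly, however tightly prices are capped.
\end{itemize}
Section 2 discusses earlier work and Section 3 defines the rank. Sections 4 and 5 treat one stage and many stages. Section 6 gives examples and Section 7 concludes. The two theorems are proved in the appendices.

\section{Background and literature review}
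\subsection{Summaries of price forecasts}
Sufficiency of the mean under quadratic costs is the certainty equivalence principle of Simon and Theil~\cite{Simon,Theil}. It appears for demand response as \cite[Theorem 1]{CX}. The mean also suffices when a storage schedule is committed before prices are seen, since revenue is then linear in price~\cite{Tardif}. Recent work on forecast calibration for control starts from a finite-dimensional sufficient statistic for fixed plans~\cite{Preciado}. Our load reoptimizes after seeing each price, and we ask when such a statistic exists.

\subsection{Exact aggregation and risk sharing}
Exact aggregate descriptions of storage fleets are known at the level of feasible power profiles~\cite{Evans,Angeli}. Our subject is the aggregate of individually optimal responses, which is closer to Gorman's theory~\cite{G53,G81}. We borrow from that theory the idea of writing demand as a finite sum of products. Gorman's bound of three concerns the rank of a coefficient matrix across goods, and it does not bound the number of terms in a single demand function.

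The closest classification known to us concerns risk sharing. The first-order condition \eqref{foc} below can be written $e^{-h(y)}=e^{\lambda}e^{g(p)}$. This is Borch's rule~\cite{Borch} for dividing an endowment $z$ into shares $y$ and $-p$ with relative welfare weight $e^\lambda$. Sharing rules are linear for all weights exactly when the agents have linear risk tolerances with a common slope; see \cite{Wilson,AS,HHK}. Applied to the costs and to their conjugates, this gives the two cases in which a mean suffices (Corollary~\ref{cor:mean}), so we regard that corollary as classical. Theorem~\ref{thm:main} replaces linear rules by rules in an arbitrary, unknown, finite-dimensional space.

\subsection{Separable solutions of the Monge--Amp\`ere equation}
The optimal cost of a stage, plus $z\lambda/2$, has Hessian determinant $-1/4$ in the state $z$ and the price $\lambda$. Solutions of this equation are represented by pairs of plane curves, and they become singular where the curves have parallel tangents~\cite{CTS}. Our proof uses an algebraic version of that singularity. Many separable solutions have been found by prescribing their form~\cite{PZ,AP}, and we do not claim that our four formulas are new as solutions of this equation. We know of no earlier proof that the list is complete. We also use the classical Wronskian condition for sums of products~\cite{RS} and Levi-Civita's argument for addition formulas~\cite{LC}.

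\section{Model and Preliminaries}
We use the model of~\cite{CX}. The state follows $x_t=Ax_{t-1}+p_t$ with $0<A\le1$. The prices $\lambda_t\sim\Lambda_t$ are independent, and $\lambda_t$ is seen before the action $p_t$ is chosen. The load minimizes
\[
\E\Big[\sum_{t=1}^T\big(\lambda_tp_t+C(x_t)+G(p_t)\big)+V_T(x_T)\Big],
\]
where $C,G,V_T$ are convex and may take the value $+\infty$.

\textbf{Dynamic programming.} With $H_t=C+V_t$, the value functions satisfy
\begin{equation}\label{bellman}
V_{t-1}(x)=\E\min_p\big\{\lambda_tp+G(p)+H_t(Ax+p)\big\}.
\end{equation}
The letters $c,g,h,v$ denote the derivatives of $C,G,H,V$. Within a stage we write $z=Ax$ for the inherited state and $y=z+p$ for the new one. The state cost of a stage is $H$, which includes the continuation value.

\begin{definition}\emph{Stage.}\label{def:stage}
A stage consists of convex functions $H,G$ and nonempty open intervals $I,J$ with the following property. For each $(z,\lambda)\in I\times J$, the function $\lambda p+G(p)+H(z+p)$ has a minimizer $p$, and $G$ and $H$ have continuous positive second derivatives near $p$ and $y=z+p$, respectively. We call $I\times J$ the window.
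\end{definition}

The minimizer $p(z,\lambda)$ is unique and solves
\begin{equation}\label{foc}
\lambda+h(y)+g(p)=0 .
\end{equation}
The map $(z,\lambda)\mapsto(y,p)$ is a $C^1$ diffeomorphism onto a connected open set $\Omega$, with inverse $(y,p)\mapsto(y-p,-h(y)-g(p))$. Let the open intervals $Y$ and $P$ be the projections of $\Omega$. Statements about $h$ and $g$ in a stage refer to these intervals. The stage is \emph{quadratic} if $h$ and $g$ are both affine.

The derivative of the optimal cost in $z$ is $q(z,\lambda)=h(y)$. Differentiating \eqref{foc}, as in \cite[Lemma 1]{CX}, gives
\begin{equation}\label{kernel}
K:=-\partial_zp=-\partial_\lambda q=\frac{h'(y)}{h'(y)+g'(p)},\qquad -\partial_\lambda p=\frac1{h'(y)+g'(p)} .
\end{equation}

\begin{definition}\emph{Rank.}
The rank of a stage is the least $r$ such that $K(z,\lambda)=\sum_{i=1}^ra_i(z)f_i(\lambda)$ on the window for some functions $a_i,f_i$. It is infinite if there is no such $r$.
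\end{definition}

A \emph{fleet} is a finitely supported probability distribution $M$ of states in $I$. Its loads have the same costs and face the same price, so its demand curve is $\bar p_M(\lambda)=\E_M\,p(z,\lambda)$. A \emph{forecast} is a finitely supported distribution $\Lambda$ on $J$. It affects earlier decisions through $\bar q_\Lambda(z)=\E_\Lambda\,q(z,\lambda)$, since
\begin{equation}\label{envelope}
v_{t-1}(x)=A\,\bar q_{\Lambda_t}(Ax).
\end{equation}
By \eqref{foc}, the policy of stage $t-1$ in turn determines $v_{t-1}$ on the states it reaches.

A \emph{summary of size $k$} is a map from such distributions to $\R^k$ that is continuous in the weights when the atoms lie in a fixed finite set. Moments and conditional values-at-risk are examples.

\begin{proposition}\emph{Meaning of the rank.}\label{prop:rank}
The least size of a summary of $M$ that determines $\bar p_M$ equals the rank. So does the least size of a summary of $\Lambda$ that determines $\bar q_\Lambda$.
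\end{proposition}
\begin{proof}
A finite-dimensional space of functions is closed under pointwise limits. By \eqref{kernel}, the spans of $\{K(z,\cdot)\}_{z\in I}$ and $\{p(z,\cdot)-p(z_0,\cdot)\}_{z\in I}$ therefore coincide if either is finite-dimensional. So both have dimension $r$. If $r<\infty$, expand $p(z,\cdot)-p(z_0,\cdot)$ in a basis. The $M$-averages of its $r$ coefficients determine $\bar p_M$.

Conversely, for each finite $k\le r$ there are $z_0,\dots,z_k$ whose demand curves are affinely independent. A summary that determines $\bar p_M$ is continuous and injective on the $k$-simplex of fleets with these atoms. By invariance of domain its size is at least $k$. The argument for $q$ is the same, with $z$ and $\lambda$ exchanged.
\end{proof}

\begin{remark}\emph{Change of units.}\label{rem:units}
Replace $H(y)$ by $\sigma H(\tau y+y_0)$ and $G(p)$ by $\sigma G(\tau p+p_0)$, with common $\sigma>0$ and $\tau\ne0$, and add any affine function to each. This changes $K$ only by separate affine substitutions in $z$ and $\lambda$, so it preserves the rank. We call it a change of units. It may reverse the signs of states and prices.
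\end{remark}

\section{Finite-rank demand models}
An \emph{exponential polynomial} is a solution of a nontrivial homogeneous linear differential equation with constant coefficients. It extends to an entire function.

\begin{theorem}\emph{Classification.}\label{thm:main}
A stage has finite rank if and only if one of the following holds.
\begin{enumerate}
\item[(a)] $g$ is affine with slope $a$, and the inverse of $y\mapsto ay+h(y)$ is an exponential polynomial.
\item[(b)] $h$ is affine with slope $a$, and the inverse of $p\mapsto ap+g(p)$ is an exponential polynomial.
\item[(c)] There are $j\in\{0,1,2,3\}$ and a real $\kappa\neq0$ such that
\begin{equation}\label{ode}
h''=\kappa\,(h')^j\ \text{ on }Y,\qquad -g''=\kappa\,(-g')^j\ \text{ on }P.
\end{equation}
Equivalently, after a change of units, $(h,g)$ is one of the four pairs in Table~\ref{tab}.
\end{enumerate}
In particular, if neither cost is quadratic, the rank is $1$, $2$, or infinite.
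\end{theorem}

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccllll}
\toprule
Pair & $j$ & $\kappa$ & $h(y)$ & $g(p)$ & $p(z,\lambda)$ & $q(z,\lambda)$\\
\midrule
Cubic & 0 & $2$ & $y^2$, $y>0$ & $-p^2$, $p<0$ & $-\frac12(z+\lambda/z)$ & $\frac14(z-\lambda/z)^2$\\
Exponential & 1 & $1$ & $e^y$ & $e^p$ & $\ln(-\lambda)-\ln(1+e^z)$ & $-\lambda/(1+e^{-z})$\\
Entropic & 2 & $-1$ & $\ln y$ & $-\ln(-p)$ & $-z/(1+e^{-\lambda})$ & $\ln z-\ln(1+e^\lambda)$\\
Three-halves & 3 & $-2$ & $\sqrt y$ & $\sqrt p$ & $\frac14(\lambda-z/\lambda)^2$ & $-\frac12(\lambda+z/\lambda)$\\
\bottomrule
\end{tabular}

\medskip
\begin{tabular}{lllll}
\toprule
Pair & Region containing the window & Rank & Fleet summary & Forecast summary\\
\midrule
Cubic & $z>0,\ |\lambda|<z^2$ & 2 & $\E z,\ \E z^{-1}$ & $\E\lambda,\ \E\lambda^2$\\
Exponential & $\lambda<0$ & 1 & $\E\ln(1+e^z)$ & $\E\lambda$\\
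Entropic & $z>0$ & 1 & $\E z$ & $\E\ln(1+e^\lambda)$\\
Three-halves & $\lambda<0,\ |z|<\lambda^2$ & 2 & $\E z,\ \E z^2$ & $\E\lambda,\ \E\lambda^{-1}$\\
\bottomrule
\end{tabular}
\caption{The finite-rank stages with two non-quadratic costs, up to a change of units.}\label{tab}
\end{table}

\begin{proof}[Sketch of the proof]
Finite rank forces smoothness and makes a Wronskian determinant vanish. We express this determinant in the variables $m=h'(y)$ and $n=-g'(p)$. Convexity keeps $m$ and $n$ apart, but the numerator is a finite sum of products, so we can set $m=n$ algebraically. Doing so shows that $h''=R(m)$ and $-g''=R(n)$ for a single rational function $R$. A pole of $R$, a degree above three, or a nonzero root would each make the Wronskian nonzero. Only $R(m)=\kappa m^j$ with $0\le j\le3$ remains. Appendix A gives the full proof.
\end{proof}

The gap between two and infinity needs both costs to be non-quadratic. In case (a), a polynomial inverse of degree $k$ with slope in $(0,1/a)$ on a short interval gives rank $k$.

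We next identify the stages for which a mean suffices. Following~\cite{CX}, call a stage \emph{distribution-insensitive} at $\mu\in J$ if $\bar q_\Lambda$ is the same for all forecasts with mean $\mu$.

\begin{corollary}\emph{Sufficiency of a mean.}\label{cor:mean}
A stage is distribution-insensitive at a given mean if and only if it is quadratic or exponential. Its fleet demand depends only on the mean state if and only if it is quadratic or entropic.
\end{corollary}
\begin{proof}
Compare the point mass at $\mu$ with two-point forecasts of mean $\mu$. Insensitivity says that every chord of $q(z,\cdot)$ from $\mu$ to the left has the same slope as every chord from $\mu$ to the right. It therefore holds exactly when $q$ is affine in $\lambda$, that is, when $K$ depends only on $z$. The rank is then one. In cases (a) and (b), $K$ is a function of $az\mp\lambda$ by Lemma~\ref{lem:affine}, so it is constant and the stage is quadratic. Case (c) is read from the table. The second statement follows in the same way.
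\end{proof}

Common penalties do not satisfy (a) or (b).

\begin{corollary}\emph{Infinite rank with one quadratic cost.}\label{cor:mero}
Suppose one of $h,g$ is affine and the other is not. If the other, or its inverse, extends to a meromorphic function on $\CC$, then the stage has infinite rank.
\end{corollary}
\begin{proof}
Let $g$ have constant slope $a$; the other case is symmetric. If the rank is finite, the inverse $\phi$ of $ay+h(y)$ is entire. So is $L(\omega)=\omega-a\phi(\omega)$, which equals $h(\phi(\omega))$ on an interval. By the identity theorem, one of
\[
\omega=a\phi(\omega)+h(\phi(\omega)),\qquad \omega=L(\omega)+a\,h^{-1}(L(\omega))
\]
holds on $\CC$. Thus $\phi$ or $L$ is injective. An injective entire function is affine, so $\phi$ is affine in either case. Then $h$ is affine, a contradiction.
\end{proof}

\section{Finite rank over many stages}
In the recursion \eqref{bellman}, the cost $H_t$ changes with the forecasts of later prices. A reduced model should remain valid when those forecasts change. We determine when it does.

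\begin{definition}\emph{Analytic model.}\label{def:analytic}
The model is analytic if there are nonempty open intervals $X_0,\dots,X_T$ and $J_1,\dots,J_T$ with the following properties. For all forecasts $\Lambda_t$ on $J_t$, each pair $(H_t,G)$ is a stage on $AX_{t-1}\times J_t$ whose new states lie in $X_t$. The cost $C$ is real-analytic on an open interval containing $X_1,\dots,X_T$, and $V_T$ is real-analytic on $X_T$. The cost $G$ is real-analytic, with $G''>0$, on an open interval containing all optimal actions.
\end{definition}

Formulas for $C,G,V_T$ below refer to these intervals. The model is \emph{quadratic} if all three are polynomials of degree at most two.

\begin{definition}\emph{Entropic model.}
Let $\mathcal E(s)=s\ln s-s$. The model is entropic if there are $a>0$ and $\bar p,\xi\in\R$ such that, up to affine terms and the reflection $(x,p,\lambda)\mapsto(-x,-p,-\lambda)$,
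\[
G(p)=a\,\mathcal E(\bar p-p),\qquad C(x)+V_T(x)=a\,\mathcal E(x-\xi),
\]
and one of the following holds:
\begin{enumerate}
\item[(E1)] $C(x)=a\,\mathcal E(x-\xi)-a\,\mathcal E(Ax+\bar p-\xi)$;
\item[(E2)] $A=1$ and $C$ is affine.
\end{enumerate}
Put $\xi_t=\xi$ in case (E1) and $\xi_t=\xi-(T-t)\bar p$ in case (E2).
\end{definition}

\begin{theorem}\emph{Persistence of finite rank.}\label{thm:dynamic}
For an analytic model with $T\ge3$, the following are equivalent.
\begin{enumerate}
\item[(i)] Stages $T-2$, $T-1$, and $T$ have finite rank for all forecasts.
\item[(ii)] The model is quadratic or entropic.
\item[(iii)] For all forecasts, every stage has rank one and its optimal action is affine in the state.
\end{enumerate}
\end{theorem}

\begin{proof}[Sketch of the proof]
Moving probability between two prices at stage $t+1$ moves $h_t$ along a line segment of functions. Every point of the segment must appear in Theorem~\ref{thm:main}, with the same $g$. Among the four pairs, only the entropic one produces a segment that stays in its own family. Cases (a) and (b) reduce to the quadratic model because injective entire functions are affine. Appendix B gives the full proof.
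\end{proof}

Condition (i) allows the fleet summary to have any finite size and to depend on the forecasts. Condition (iii) says that the mean state then suffices, and that it evolves exactly like the state of one load. Under these hypotheses, tracking a variance or finitely many further statistics makes no additional model exactly aggregable.

\section{Case Study}
\subsection{Superquadratic demand that ignores risk}
In~\cite{CX}, a cost is superquadratic if its third derivative is positive at positive arguments. Corollary 1 there asserts sensitivity to the price distribution when either or both costs are superquadratic, except for symmetric zero-mean prices at zero state. Its proof treats each cost with the other held quadratic, and infers the joint case. The joint case is false.

\begin{proposition}\emph{Insensitivity over any horizon.}\label{prop:example}
Let $A=1/2$ and
\[
G(p)=e^{|p|}-1-|p|,\qquad C(x)=G(x)-4\ln\cosh\frac x4,\qquad V_T(x)=4\ln\cosh\frac x4-x .
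\]
Both $C$ and $G$ are even, strictly convex, superquadratic, and zero at zero. For every $T$, every $x_0\in(-\ln4,0]$, and all independent prices in $[2,5]$ with mean $3$, the optimal policy is
\begin{equation}\label{policy}
p_t=\ln\frac{1+e^{-x_{t-1}/2}}{1+\lambda_t},\qquad 1\le t\le T .
\end{equation}
\end{proposition}
\begin{proof}
We have $G''(p)=e^{|p|}$ and $C''(x)=e^{|x|}-\frac14\cosh^{-2}(x/4)$. Both are positive and have positive derivative on $(0,\infty)$.

Suppose $v_t(y)=\tanh(y/4)-1$ on $(-\ln4,0)$, which is true for $t=T$. Then $h_t(y)=-e^{-y}$ there. Take $x\in(-\ln4,0]$ and $\lambda\in[2,5]$, and let $p$ be given by \eqref{policy}. Since $1+e^{-x/2}<3$, we have $p<0$ and $g(p)=1-e^{-p}$. The new state $y=x/2+p$ satisfies
\[
e^y=\frac{1+e^{x/2}}{1+\lambda}\in\Big(\frac14,1\Big).
\]
Also $e^{-p}+e^{-y}=1+\lambda$, so \eqref{foc} holds and $p$ is optimal by convexity. Finally, on $(-\ln 4,0)$,
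\[
v_{t-1}(x)=-\frac12\,\frac{1+\E\lambda_t}{1+e^{x/2}}=\tanh\frac x4-1 .
\]
Backward induction completes the proof.
\end{proof}

This load makes the same preparations for a sure price of $3$ as for a price that is $2$ with probability $2/3$ and spikes to $5$ with probability $1/3$. The cubic pair shows an intermediate behavior. For $H(y)=|y|^3/3$, $G(p)=|p|^3/3$, $z>0$, and prices in $(-z^2,z^2)$,
\[
\bar q_\Lambda(z)=\frac{z^2}4-\frac{\E\lambda}2+\frac{\E\lambda^2}{4z^2}.
\]
Here variance matters and skewness does not. Neither example concerns \cite[Theorem 2]{CX}, which assumes a quadratic action cost.

\subsection{A charging fleet with a deadline}
Take (E2) with $C=0$ and no affine terms. A vehicle charges at a rate below $\bar p$, may discharge, and must finish above the level $\xi$. Thus $x_t-\xi_t$ is its slack relative to charging at full rate until the deadline. Formula \eqref{entropic} in Appendix B gives
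\[
x_t-\xi_t=\frac{x_{t-1}-\xi_{t-1}}{1+e^{(\lambda_t+\eta_t)/a}},\qquad
\eta_{t-1}=-a\,\E\ln\big(e^{-\eta_t/a}+e^{\lambda_t/a}\big),\qquad \eta_T=0 .
\]
The average slack of a fleet obeys the same equation, and all later forecasts enter through the one number $\eta_t$. The recursion for $\eta_t$ has the log-sum form familiar from dynamic discrete choice~\cite{Rust}.

\subsection{The log-barrier model}
The simulations in~\cite{CX} use a quadratic $G$, the end value $V_T=0$, and $c(x)=2\alpha_{\mathrm c}x/(x_{\max}^2-x^2)$. This $c$ is rational and not affine. By Corollary~\ref{cor:mero}, the last stage has infinite rank on every window. Hence, for every $k$ and every open interval of prices, there are two forecasts on that interval with the same first $k$ moments and different marginal values $v_{T-1}$. Likewise, no finite summary determines the last-stage demand curve of every fleet.

\section{Discussion and Conclusion}
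How much a load needs to know about a future price depends on its two costs jointly, and the same number governs exact aggregation. For a stage with two non-quadratic costs, that number is finite in just four cases. For time-invariant analytic costs, the entropic model is the only alternative to the quadratic one that keeps a finite description over three or more stages under all forecasts.

These results concern exact descriptions. A stage of infinite rank may still be approximated well by a few moments. Piecewise linear costs and binding constraints lie outside Definition~\ref{def:stage}, although a single window of infinite rank rules out finite summaries on any larger range. We have not treated vector states or serially dependent prices.

\appendix
\renewcommand{\thesection}{Appendix \Alph{section}}

\section{Proof of Theorem \ref{thm:main}}
\emph{Overview of the proof.} Lemma~\ref{lem:smooth} gives smoothness, and Lemma~\ref{lem:affine} handles a quadratic cost. At a point where $h''g''\ne0$, Lemma~\ref{lem:rational} produces a rational function $R$, and Lemmas~\ref{lem:pole} and~\ref{lem:monomial} show that it is a monomial. A connectedness argument then extends the result to the window.

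We use the following fact twice. For $\gamma>0$, the number $(\gamma)_k=\gamma(\gamma+1)\cdots(\gamma+k-1)$ is the $k$th moment of a gamma distribution. Its moment matrix is positive definite, so
\begin{equation}\label{hankel}
\det\big[(\gamma)_{i+k}\big]_{0\le i,k\le N}>0\qquad\text{for all }N\ge0 .
\end{equation}

\begin{lemma}\emph{Smoothness.}\label{lem:smooth}
If the rank $r$ is finite, then $h$, $g$, and the factors in $K=\sum_{i=1}^ra_if_i$ are infinitely differentiable.
\end{lemma}
\begin{proof}
Suppose $h,g\in C^k$, which holds for $k=1$. Then $p$ and $q$ are $C^k$ on the window. Since the representation is minimal, the $f_i$ lie in the span of the functions $K(z,\cdot)$. By the proof of Proposition~\ref{prop:rank}, they are linear combinations of functions $p(z,\cdot)$. Likewise the $a_i$ are linear combinations of functions $q(\cdot,\lambda)$. Hence all factors, and $K$ itself, are $C^k$. It follows that $h'(y)/g'(p)=K/(1-K)$ is $C^k$ on the open set $\Omega$. Varying one variable at a time gives $h',g'\in C^k$, and induction finishes the proof.
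\end{proof}

\begin{lemma}\emph{One quadratic cost.}\label{lem:affine}
If $g(p)=ap+b$, let $\phi$ be the inverse of $ay+h(y)$. Then
\begin{equation}\label{typea}
K=1-a\phi'(\omega),\qquad q=\omega-a\phi(\omega),\qquad \omega=az-b-\lambda .
\end{equation}
If $h(y)=ay+b$, let $\phi$ be the inverse of $ap+g(p)$. Then $K=a\phi'(\omega)$ with $\omega=-az-b-\lambda$. In either case the rank is finite if and only if $\phi$ is an exponential polynomial.
\end{lemma}
\begin{proof}
By \eqref{foc}, $y=\phi(\omega)$ in the first case and $p=\phi(\omega)$ in the second. This gives the formulas and shows that $\omega$ covers the whole domain of $\phi$. If $\phi$ is an exponential polynomial, expansion writes $K$ as a finite sum of products.

Conversely, suppose the span $\mathcal F$ of the functions $K(z,\cdot)$ is finite-dimensional. It contains $\partial_zK(z,\cdot)=\mp a\,\partial_\lambda K(z,\cdot)$, so $d/d\lambda$ maps $\mathcal F$ to itself. The characteristic polynomial of this map gives one constant-coefficient equation satisfied by every $K(z,\cdot)$. Hence $\phi'$, and therefore $\phi$, is an exponential polynomial on its whole domain.
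\end{proof}

Now assume that the rank $r$ is finite, and fix a point of $\Omega$ where $h''(y)g''(p)\ne0$. Near it,
\[
m=h'(y),\qquad n=-g'(p)
\]
are coordinates, with values $m_0>0>n_0$ at the point. Write $h''=\alpha(m)$, $-g''=\beta(n)$, and $d=m-n$. By \eqref{kernel}, $\partial_\lambda y=\partial_\lambda p=-1/d$, $\partial_zy=-n/d$, and $\partial_zp=-m/d$. Therefore
\begin{equation}\label{derivations}
D_1:=-\partial_z=\frac{n\alpha\,\partial_m+m\beta\,\partial_n}{d},\qquad
D_2:=-\partial_\lambda=\frac{\alpha\,\partial_m+\beta\,\partial_n}{d}.
\end{equation}
Put $N=r+1$ and
\[
u=-\partial_\lambda p=\frac1d,\qquad w=D_2u=\frac{\beta-\alpha}{d^3},\qquad
\Delta(F)=\det\big[D_1^iD_2^kF\big]_{0\le i,k\le N}.
\]
Integrating $K$ in $z$ shows that $p$ is a sum of $N$ products of a smooth function of $z$ and a smooth function of $\lambda$. The same holds for $u$ and $w$. Their matrices of derivatives have size $N+1$ and rank at most $N$, so
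\begin{equation}\label{wronskian}
\Delta(u)=\Delta(w)=0 .
\end{equation}
Replace $\alpha$ and $\beta$ by their Taylor series at $m_0$ and $n_0$. Then \eqref{wronskian} holds in the ring of formal power series $\R[[m-m_0,n-n_0]]$, in which $d$ is invertible. No convergence is assumed.

\begin{lemma}\emph{Rationality.}\label{lem:rational}
There is a nonzero real rational function $R$ such that $\alpha=R(m)$ and $\beta=R(n)$ as formal series.
\end{lemma}
\begin{proof}
Let $\mathcal R$ be the subring of finite sums of products of a series in $m-m_0$ and a series in $n-n_0$. It is isomorphic to $\R[[m-m_0]]\otimes_\R\R[[n-n_0]]$. Indeed, if such a sum vanishes and its first factors are linearly independent, comparing powers of $n-n_0$ shows that its second factors vanish. The ring $\mathcal R$ is closed under $\partial_m$ and $\partial_n$. For $B\in\mathcal R$ and an integer $l\ge1$,
\begin{align*}
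D_2\frac B{d^l}&=\frac{l(\beta-\alpha)B+d\,(\alpha\,\partial_mB+\beta\,\partial_nB)}{d^{l+2}},\\
D_1\frac B{d^l}&=\frac{lm(\beta-\alpha)B+d\,(l\alpha B+n\alpha\,\partial_mB+m\beta\,\partial_nB)}{d^{l+2}} .
\end{align*}
By induction, $D_1^iD_2^ku=B_{ik}/d^{2i+2k+1}$, where $B_{ik}\in\mathcal R$ and
\[
B_{ik}\equiv(1/2)_{i+k}\;m^i\,(2\beta-2\alpha)^{i+k}\pmod{d\mathcal R}.
\]
Equation \eqref{wronskian} gives $\det[B_{ik}]=0$. Taking out row and column factors and using \eqref{hankel}, we obtain
\begin{equation}\label{divisible}
m^{N(N+1)/2}(\beta-\alpha)^{N(N+1)}\in d\mathcal R .
\end{equation}

Regard the fields of formal Laurent series $L_1=\R((m-m_0))$ and $L_2=\R((n-n_0))$ as extensions of $\mathbb F=\R(\zeta)$, through $\zeta\mapsto m$ and $\zeta\mapsto n$. The natural ring homomorphism $\mathcal R\to L_1\otimes_{\mathbb F}L_2$ sends $d$ to zero and $m$ to a unit. By \eqref{divisible}, the element $1\otimes\beta-\alpha\otimes1$ is nilpotent. The tensor product of two extension fields over a field of characteristic zero has no nonzero nilpotent elements \cite[Chapter V, \S15]{Bourbaki}. Hence $\alpha\otimes1=1\otimes\beta$.

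Choose an $\mathbb F$-linear map $\ell:L_2\to\mathbb F$ with $\ell(1)=1$, and put $R=\ell(\beta)$. Applying $\mathrm{id}\otimes\ell$ gives $\alpha=R(m)$. Then $1\otimes(\beta-R(n))=0$, so $\beta=R(n)$. Finally, $R\neq0$ because $\alpha(m_0)\ne0$.
\end{proof}

With $\alpha=R(m)$ and $\beta=R(n)$, the formulas \eqref{derivations} define derivations of the field $\CC(m,n)$. The rational functions $\Delta(u)$ and $\Delta(w)$ have zero Taylor series at $(m_0,n_0)$, so \eqref{wronskian} holds in this field.

Suppose $s,\theta$ are other generators, so that $\CC(m,n)=\CC(s,\theta)$. We expand rational functions as Laurent series in $s$ over $\CC(\theta)$, and write $O(s^k)$ for a function of order at least $k$.

\begin{lemma}\emph{Pole test.}\label{lem:pole}
Suppose that, for an integer $\nu\ge1$ and nonzero $b_1,b_2\in\CC(\theta)$,
\[
D_is=b_is^{1-\nu}+O(s^{2-\nu}),\qquad D_i\theta=O(s^{1-\nu}),\qquad i=1,2 .
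\]
Then $\Delta(F)\ne0$ for every rational function $F$ with a pole at $s=0$.
\end{lemma}
\begin{proof}
Let $F=fs^{-l}+O(s^{1-l})$ with $l\ge1$ and $0\ne f\in\CC(\theta)$. The chain rule gives $D_iF=-lb_ifs^{-l-\nu}+O(s^{1-l-\nu})$. By iteration, $D_1^iD_2^kF$ has leading term
\[
fs^{-l}\,(-\nu b_1s^{-\nu})^i\,(-\nu b_2s^{-\nu})^k\,(l/\nu)_{i+k}.
\]
After the row and column factors are removed, the determinant is $\det[(l/\nu)_{i+k}]+O(s)$. This is nonzero by \eqref{hankel}.
\end{proof}

\begin{lemma}\emph{The form of $R$.}\label{lem:monomial}
We have $R(\zeta)=\kappa\zeta^j$ with $\kappa\ne0$ and $j\in\{0,1,2,3\}$.
\end{lemma}
\begin{proof}
In each of the following cases, Lemma~\ref{lem:pole} contradicts \eqref{wronskian}. We write $\rho\ne0$ for the leading coefficient of $R(m)$ as a series in $s$.

\emph{Case (1): $R$ has a pole of order $k\ge1$ at $m_*\in\CC$.} Take $s=m-m_*$ and $\theta=n$. Then
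\[
D_2s=\frac{R(m)}d=\frac{\rho}{m_*-\theta}\,s^{-k}+O(s^{1-k}),\qquad D_1s=\theta D_2s .
\]
Both $D_2\theta=R(\theta)/d$ and $D_1\theta=mR(\theta)/d$ are $O(1)$. The test applies with $\nu=k+1$, and $w$ has a pole of order $k$. So this case is impossible, and $R$ is a polynomial.

\emph{Case (2): $R$ has degree $k\ge4$.} Take $s=1/m$ and $\theta=n$, so that $1/d=s+O(s^2)$. Then
\[
D_2s=-\frac{s^2R(m)}d=-\rho s^{3-k}+O(s^{4-k}),\qquad D_1s=\theta D_2s .
\]
Again $D_1\theta$ and $D_2\theta$ are $O(1)$. The test applies with $\nu=k-2$, and $w$ has a pole of order $k-3\ge1$.

\emph{Case (3): $R$ has a root $m_*\in\CC\setminus\{0\}$ of multiplicity $k\ge1$.} Take $s=m-m_*$ and $\theta=d/s^k$. These generate the field, since $n=m_*+s-\theta s^k$. We have
\[
D_2s=\frac{R(m)}{\theta s^k}=\frac\rho\theta+O(s),\qquad D_1s=nD_2s=\frac{m_*\rho}\theta+O(s).
\]
Since $R$ is a polynomial, $D_2d=(R(m)-R(n))/d=R'(m)+O(s^k)$. Hence
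\[
D_2\theta=s^{-k}\Big(R'(m)-\frac{kR(m)}s+O(s^k)\Big)=O(1),
\]
because the terms of order $s^{k-1}$ cancel. Next, $D_1=nD_2+R(n)\partial_n$ by \eqref{derivations}, and $R(n)=O(s^k)$. Thus $D_1\theta=nD_2\theta-R(n)s^{-k}=O(1)$. The test applies with $\nu=1$, and $u=1/(\theta s^k)$ has a pole.

So $R$ is a nonzero polynomial of degree at most three with no root other than zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Sufficiency.} Cases (a) and (b) follow from Lemma~\ref{lem:affine}. In case (c), a change of units with $\sigma=\tau^{-2}$ multiplies $\kappa$ by $\tau$, so we may give $\kappa$ its value in Table~\ref{tab}. The equations \eqref{ode} are autonomous first-order equations for the positive functions $h'$ and $g'$. The tabulated functions solve them, and their derivatives take every positive value. By uniqueness, every solution agrees with the tabulated one up to translations and additive constants. Solving \eqref{foc} gives the tabulated $p$, $q$, and regions. The kernels are, in order,
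\[
\frac{1-\lambda/z^2}2,\qquad\frac1{1+e^{-z}},\qquad\frac1{1+e^{-\lambda}},\qquad\frac{1-z/\lambda^2}2 ,
\]
with ranks $2,1,1,2$ on every window.

\emph{Necessity.} Let the rank be finite, and let $\Omega_*$ be the open subset of $\Omega$ where $h''g''\ne0$.

Suppose first that $\Omega_*\ne\emptyset$. By Lemmas~\ref{lem:rational} and~\ref{lem:monomial}, each point of $\Omega_*$ has a pair $(j,\kappa)$ for which \eqref{ode} holds at that point. Comparing first-order Taylor coefficients also gives $j=m\alpha'/\alpha=h'h'''/(h'')^2$ there. The integer $j$ is thus continuous, and so locally constant, on $\Omega_*$. Then \eqref{ode} expresses $\kappa$ locally as a function of $y$ alone and as a function of $p$ alone. So $\kappa$ is locally constant too.

The set of points with a given pair $(j,\kappa)$ is therefore open. It is also closed in $\Omega$: at a limit point \eqref{ode} still holds, and $h',g'>0$, so the limit point lies in $\Omega_*$, where the pair is locally constant. Since $\Omega$ is connected, (c) holds.

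Now suppose that $\Omega_*=\emptyset$. If $h$ is affine, Lemma~\ref{lem:affine} gives (b). Otherwise let $Z\neq\emptyset$ be the closure in $Y$ of $\{h''\ne0\}$. Take any $(y_1,p_1)\in\Omega$ with $y_1\in Z$. Every product neighborhood of this point contains points with $h''\ne0$, so $g''=0$ near $p_1$. Apply Lemma~\ref{lem:affine} on a small window around the corresponding point. It shows that $h$ is analytic near $y_1$. Since $h$ is not affine there, the zeros of $h''$ are isolated, and $Z$ contains a neighborhood of $y_1$. Thus $Z$ is open and closed, so $Z=Y$. It follows that $g''=0$ throughout $P$, and Lemma~\ref{lem:affine} gives (a).
\end{proof}

\section{Proof of Theorem \ref{thm:dynamic}}
\emph{Overview of the proof.} We first prove a lemma on entire inverses and compute the entropic recursion. We then separate the cases of affine and non-affine $g$.

By \eqref{envelope} and the analytic implicit function theorem, each $h_t$ is analytic on $X_t$. An equation such as $h_t''=0$ or \eqref{ode} therefore extends from any subinterval to $X_t$. The same holds for $c$ and $g$ on their intervals. We write $q^{(t)}$ for the function $q$ of stage $t$.

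\begin{lemma}\emph{Entire inverses.}\label{lem:pencil}
Let $\Phi$ and $\Phi+f$ be continuous and strictly increasing on an open interval. Suppose that $f$ and both inverse functions extend to entire functions. Then $f$ is constant, or $f$ and $\Phi$ are both affine.
\end{lemma}
\begin{proof}
Call the inverses $\phi_0$ and $\phi_1$. The entire functions $\psi(\omega)=\omega+f(\phi_0(\omega))$ and $\tilde\psi(\omega)=\omega-f(\phi_1(\omega))$ satisfy $\tilde\psi\circ\psi=\mathrm{id}$ on the range of $\Phi$, and hence on $\CC$. So $\psi$ is injective, and $f\circ\phi_0$ is affine. If $f\circ\phi_0$ is constant, then so is $f$. Otherwise $\phi_0$ is injective and hence affine, and then $\Phi$ and $f$ are affine.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dynamic}]
Clearly (iii) implies (i).

\emph{(ii) implies (iii).} In a quadratic model every stage is quadratic by backward induction, and $K$ is constant. For the entropic case, suppose that $g(p)=b-a\ln(\bar p-p)$ and $h_t(y)=a\ln(y-\xi_t)+\eta_t$. Solving \eqref{foc} gives
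\begin{equation}\label{entropic}
y-\xi_t=\frac{z+\bar p-\xi_t}{1+e^{(\lambda+b+\eta_t)/a}},\qquad
q^{(t)}=a\ln(z+\bar p-\xi_t)-a\ln\big(e^{-\eta_t/a}+e^{(\lambda+b)/a}\big).
\end{equation}
The action is affine in $z$, so $K$ depends only on $\lambda$ and has rank one. By \eqref{envelope}, $h_{t-1}$ has the same form, with parameter $\xi_{t-1}$, exactly when
\begin{equation}\label{match}
\frac{c'(x)}a=\frac1{x-\xi_{t-1}}-\frac A{x-(\xi_t-\bar p)/A}.
\end{equation}
This identity holds for all $t$ under (E1) and under (E2). Backward induction gives (iii).

\emph{(i) implies (ii).} Let $t\in\{T-2,T-1\}$, and fix the forecasts after stage $t+1$. Take distinct $\lambda',\lambda''\in J_{t+1}$, and let $\Lambda_{t+1}$ give them probabilities $1-\epsilon$ and $\epsilon$. Then, on $X_t$,
\begin{equation}\label{segment}
h_t=h^0+\epsilon f,\qquad h^0(x)=c(x)+Aq^{(t+1)}(Ax,\lambda'),\qquad
f(x)=A\big[q^{(t+1)}(Ax,\lambda'')-q^{(t+1)}(Ax,\lambda')\big].
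\end{equation}
Theorem~\ref{thm:main} applies to stage $t$ for every $\epsilon\in[0,1]$. Uncountably many nonempty open intervals cannot be pairwise disjoint. So there are two values of $\epsilon$ whose intervals $Y$ overlap, and two whose intervals $P$ overlap. We apply Lemma~\ref{lem:pencil} on these overlaps.

\emph{Case (1): $g$ is affine, with slope $a$.} The last three stages are all of type (a). We claim that if stage $t+1$ is not quadratic, then its function $\phi$ and the function $c$ are both polynomials of degree exactly two.

By \eqref{typea}, $f$ is entire. Lemma~\ref{lem:pencil}, applied to two of the functions $ay+h^0(y)+\epsilon f(y)$, shows that $f$ is constant or that $f$ and $h^0$ are both affine. In particular $f''=0$ for all $\lambda',\lambda''$, which gives $\phi'''=0$ by \eqref{typea}. As the stage is not quadratic, $\phi$ has degree two. Then $f$ is not constant, so $h^0$ is affine. By \eqref{segment}, $c$ has degree two. This proves the claim.

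The claim with $t=T-1$ shows that $q^{(T)}$ is a polynomial, whether or not stage $T$ is quadratic. Hence $v_{T-1}$ is a polynomial. Suppose stage $T-1$ were non-quadratic for some forecast. The claim with $t=T-2$ would make $c$ a polynomial. Then $h_{T-1}=c+v_{T-1}$ would be a non-affine polynomial, contrary to Corollary~\ref{cor:mero}. So stage $T-1$ is always quadratic, and $v_{T-2}$ is affine.

If stage $T$ were non-quadratic, then $c$, and hence $h_{T-2}=c+v_{T-2}$, would have degree two. This again contradicts Corollary~\ref{cor:mero}. So stage $T$ is quadratic. It follows that $c=h_{T-1}-v_{T-1}$ and $v_T=h_T-c$ are affine, and the model is quadratic.

\emph{Case (2): $g$ is not affine.} By analyticity, $g$ is affine on no subinterval, so only types (b) and (c) occur. In every row of Table~\ref{tab}, $g$ or its inverse is entire. By Corollary~\ref{cor:mero}, types (b) and (c) cannot both occur with the same $g$. Thus the last three stages have one common type for all forecasts. We use \eqref{segment} with $t=T-1$.

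Suppose the type is (b). Then $h^0+\epsilon f$ is affine for all $\epsilon$, with a slope of the form $a_0+\epsilon f'$, where $f'$ is constant. Apply Lemma~\ref{lem:pencil} to two of the functions $(a_0+\epsilon f')p+g(p)$. Since $g$ is not affine, we get $f'=0$. This holds for all $\lambda',\lambda''$, so the kernel of stage $T$ does not depend on $z$. By Lemma~\ref{lem:affine} that kernel is constant, which makes $g$ affine. This is a contradiction.

So the type is (c). Because $g'$ is not constant, $g$ determines $j$ and $\kappa$. On $X_{T-1}$ we then have
\[
(h^0)''+\epsilon f''=\kappa\big((h^0)'+\epsilon f'\big)^j\qquad\text{for all }\epsilon\in[0,1].
\]
We compare powers of $\epsilon$ and use the formula for $q^{(T)}$ in Table~\ref{tab}, where $z$ is a nonconstant affine function of $x$.
\begin{itemize}
\item If $j=0$, then $f''=0$. But for suitable $\lambda',\lambda''$, the function $f$ is a constant plus a nonzero multiple of $z^{-2}$.
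\item If $j=1$, then $f''=\kappa f'$, so $f$ is entire. But $f$ is a nonzero multiple of $1/(1+e^{-z})$, which has complex poles.
\item If $j=3$, then $f'=0$. But $f$ is affine in $z$ with nonzero slope.
\end{itemize}
Hence $j=2$. After a reflection we may write $\kappa=-1/a$ with $a>0$. Fix any forecasts. Solving \eqref{ode} gives $g(p)=b-a\ln(\bar p-p)$ and $h_t(y)=a\ln(y-\xi_t)+\eta_t$ for $t=T-2,T-1,T$, with suitable constants. So \eqref{match} holds for both $t=T$ and $t=T-1$.

If $c'=0$, the residues in \eqref{match} give $A=1$, which is (E2). Otherwise the rational function $c'/a$ determines both $\xi_{t-1}$ and $\xi_t$. Indeed, either it has two poles, distinguished by the signs of their residues, or it has one pole, at which the two locations coincide. Thus $(\xi_{T-1},\xi_T)=(\xi_{T-2},\xi_{T-1})$, and integrating \eqref{match} twice gives (E1).
\end{proof}

\end{document}
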